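\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Certifying Conditional Risk with Side Information:\\ No Ambiguity Set Is Optimal, but Splitting the Loss Is}
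\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Distributionally robust methods certify the conditional risk of every decision through one ambiguity set. Without side information, a well-chosen set is statistically optimal. We prove that with side information no set is, whatever its shape. For portfolios of $m$ assets whose law is Wasserstein-Lipschitz in $n$ covariates, there are outcome spaces on which every ambiguity set needs of order $m^{n/(n+2)}$ times as many observations as the best certificate. This order is sharp. We then identify the best certificate. It splits the loss into pieces and estimates each piece at its own distance from the target covariate. For regular concave risk functionals, including rank-dependent utility and the optimal values of mean--variance and mean--CVaR problems, we determine the least possible conservatism with its exact asymptotic constant, and attain it without knowing the conditional law. For conditional quantiles (CoVaR) we find the optimal rate, which has a phase transition. Every union of Wasserstein balls with covariate-determined weights and radii misses this rate by a power of the sample size.

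\section{Introduction}
A decision maker who observes a covariate value $x_0$ before choosing $\alpha$ faces the conditional risk minimization problem
\begin{equation}\label{crm}
\min_{\alpha\in\mathcal A}\ \rho\left[\ell(Y,\alpha)\mid X=x_0\right].
\end{equation}
The conditional law of $Y\in\R^m$ is unknown, and the data were collected at other covariate values. Distributionally robust optimization (DRO) builds an ambiguity set $\K$ from these data and reports, for each decision, the certificate
\begin{equation}\label{dro}
\widehat R_\K(\alpha)=\sup_{Q\in\K}\rho_Q\left[\ell(Y,\alpha)\right].
\end{equation}
\citet{XL25} showed that the main optimal transport (OT) constructions of $\K$ are all unions of Wasserstein balls around reweighted samples, and that such unions are tractable for a wide range of risk functionals. Their framework makes it possible to ask which member of the family is statistically best, and whether that member is as good as any valid certificate.

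The unconditional theory suggests a positive answer. There, a single divergence ball yields the least conservative valid certificate for all decisions at once \citep{VEK21}, and asymptotically exact confidence bounds at a fixed level \citep{L19,DGN21}. We show that side information changes the answer.

The reason is that a distant observation is informative about the slowly varying part of a loss and misleading about its rapidly varying part. These parts should be estimated from different observations. A reweighting of the sample cannot do this. Moreover, the best allocation depends nonlinearly on the loss, and this conflicts with the convexity that \eqref{dro} imposes. We obtain three results.
\begin{enumerate}
\item \emph{No ambiguity set is optimal} (Theorem~\ref{price}). Already for expected portfolio losses, every data-driven set can be forced to lose a power of the number of assets. We determine the exponent exactly.
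\item \emph{Splitting the loss is optimal} (Theorem~\ref{exact}). We give the exact asymptotic conservatism of the best valid certificate, for every Wasserstein order $q\in[1,\infty)$ and every norm. The constant is an interpolation norm of the influence function. The conditional law need not have a density, and the rate does not depend on $m$.
\item \emph{For conditional quantiles, the rate itself improves} (Theorem~\ref{covar}). With one covariate and $q=1$, for example, the optimal rate is $N^{-1/3}(\log N)^{2/3}$ in the sample size $N$. Union-ball models with covariate-determined weights and radii cannot do better than $N^{-1/4}$.
\end{enumerate}

\subsection{Related Literature}
Robust versions of \eqref{crm} include balls around kernel estimates \citep{WCW21}, trimmings \citep{EM22} and balls around the joint empirical law \citep{N25}. \citet{XL25} unify these, and \citet{LW26} treat several data sources. Our sampling model, in which each observation comes from a law within a known distance of the target, is that of \citet{R24} and \citet{KAW25}. The latter optimize scalar observation weights in a concentration bound. The usual nonparametric rate for conditional expectations of Lipschitz losses is well known, and \citet{F26} use it to calibrate a loss-based ambiguity set. Related rates under Wasserstein smoothness appear in \citet{DMP23} and \citet{IK26}. We know of no earlier lower bound that separates all ambiguity sets from general certificates in this model, and of no earlier exact constant or optimal quantile rate for it.

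Several of our tools are classical. Exact bias--variance trade-offs for linear functionals, and their duality with hardest testing problems, are due to \citet{SY78}, \citet{D94} and \citet{AK18}; see also \citet{JN09}. Theorem~\ref{exact} follows that scheme, with an unknown law on the outcome space in place of a scalar regression function. Its constant is a version of the method of means of \citet{LP64}. Whether one estimate can be optimal for many functionals is the plug-in question of \citet{BR03}. The coupling behind Theorem~\ref{price} is in the spirit of \citet{M86}, and the telescoping sum behind Theorem~\ref{covar} is in the spirit of multilevel Monte Carlo \citep{G08}.

\section{The Statistical Price of a Universal Ambiguity Set}\label{sec2}
\subsection{Preliminaries and Existing OT-Based Certificates}
Let $\Y\subset\R^m$ be compact and convex with nonempty interior. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and an order $q\in[1,\infty)$ with conjugate $q^*$. The Wasserstein distance is $W_q(P,Q)=\min(\E\|Y-Y'\|^q)^{1/q}$, the minimum being over couplings. We condition on the covariates throughout. They enter through known numbers $d_1,\dots,d_N\ge0$, for instance $d_i=L\|x_i-x_0\|^\beta$.

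\begin{definition}[Models and honest certificates]
A \emph{model} is a tuple $(P_0,\dots,P_N)$ of laws on $\Y$ with $W_q(P_i,P_0)\le d_i$ for all $i\ge1$. The data $Y_i\sim P_i$, $1\le i\le N$, are independent, and $P_0$ is the law at $x_0$. Let $\M_N$ be the set of models. Fix $\eta\in(0,1/2)$. A statistic $\widehat R$ is an \emph{honest certificate} for a functional $R$ if $\PP(\widehat R\ge R(P_0))\ge1-\eta$ in every model.
\end{definition}

\begin{assumption}\label{design}
Let $n(t)=\#\{i:d_i\le t\}$. There are $c_0,\kappa>0$ such that $n(t_N)\sim c_0Nt_N^\kappa$ for every sequence $t_N\to0$ with $Nt_N^\kappa\ge\log^2N$.
\end{assumption}

This assumption is in force throughout. By the Chernoff bound it holds almost surely, with $\kappa=n/\beta$, for i.i.d.\ covariates in $\R^n$ whose density is continuous and positive at $x_0$. It also covers the drift profile $d_i=(i/N)^\beta$. With $\Phi$ the standard normal distribution function, put
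\begin{equation}\label{count}
h=(c_0N)^{-1/(\kappa+2)},\quad \theta=\frac{\kappa}{\kappa+2},\quad z=\Phi^{-1}(1-\eta),\qquad\text{so that}\quad n(th)\sim t^\kappa h^{-2}.
\end{equation}

An \emph{ambiguity set} is any nonempty set $\K$ of laws on $\R^m$ with finite means for which \eqref{dro} is measurable. It may depend on the data in any way, but not on the decision $\alpha$. The union-ball sets of \citet{XL25} are
\begin{equation}\label{ub}
\K=\bigcup_{(p,\delta)\in\V}\Big\{Q:\ W_q\Big(Q,\sum_{i=1}^Np_i\mathrm I_{Y_i}\Big)\le\delta\Big\},
\end{equation}
where $\mathrm I_y$ is a point mass and $\V$ is a nonempty set of pairs of a probability vector and a radius $\delta\ge0$. (Their radius is the $q$th power of ours.) We call $\V$ \emph{covariate-determined} if it does not depend on $Y_1,\dots,Y_N$. This covers kernel and nearest-neighbor balls, and the sets that \citet{XL25} derive for full and partial transport, for every tuning that does not use the outcomes.

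\subsection{A Sharp Lower Bound for All Ambiguity Sets}
Consider the expected portfolio loss $R_\alpha(P_0)=\E_{P_0}[\alpha^\top Y]$, $\alpha\in\R^m$, on the box $\Y=\prod_{k=1}^m[-s_k,s_k]$. Let $\M_N^\perp$ consist of the models in which the assets are uncorrelated under each $P_i$. In this subsection honesty refers to $\M_N^\perp$. Define
\[
\err(\widehat R,\alpha)=\sup_{\M_N^\perp}\big(\E(\widehat R-R_\alpha(P_0))^2\big)^{1/2},\qquad
\err^*(\alpha)=\inf_{\widehat R\text{ honest for }R_\alpha}\err(\widehat R,\alpha),
\]
and
\[
\omega_k=s_k^{2/(\kappa+2)},\qquad r=\frac{\kappa+2}{\kappa+1},\qquad \|\alpha\|_{\omega,r}=\Big(\sum_k|\omega_k\alpha_k|^r\Big)^{1/r}.
\]

\begin{theorem}\label{price}
Suppose that either (a) $\|\cdot\|=\|\cdot\|_\infty$, or (b) $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$ and $\omega_{k+1}\le\omega_k/2$ for all $k<m$. There are $c,C>0$, depending only on $\kappa$ and $\eta$, such that the following hold for all sufficiently large $N$.
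\begin{itemize}
\item[(i)] For every $\alpha$, we have $ch\|\alpha\|_{\omega,r}\le\err^*(\alpha)\le Ch\|\alpha\|_{\omega,r}$.
\item[(ii)] For every ambiguity set $\K$, honest or not, there is $\alpha\ne0$ with
\[
\err(\widehat R_\K(\alpha),\alpha)\ge c\,m^{\kappa/(\kappa+2)^2}\err^*(\alpha).
\]
\item[(iii)] There is an ambiguity set $\K$ such that, for every $\alpha$, $\widehat R_\K(\alpha)$ is honest and
\[
\err(\widehat R_\K(\alpha),\alpha)\le C\,m^{\kappa/(\kappa+2)^2}\err^*(\alpha).
\]
\end{itemize}
\end{theorem}

Since $h\asymp N^{-1/(\kappa+2)}$, the best ambiguity set needs of order $m^{\kappa/(\kappa+2)}N$ observations to match, for all portfolios, what the best certificates achieve with $N$. The lower bound uses only that $\widehat R_\K$ is sublinear in $\alpha$. It therefore covers unions, intersections, learned transport costs and single predicted distributions. Side information is the cause of the gap: if all $d_i$ vanish, an ellipsoid around the sample mean is optimal for every $\alpha$ up to a constant depending only on $\eta$.

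\begin{remark}
Case (a) includes assets of equal scale, and case (b) includes the Euclidean cost. In case (a) with all $s_k=1$, the proof is uniform over $m\le N^{2/(\kappa+2)}$, so the gap can be a power of $N$. As in the prediction problem of \citet{VEK21}, validity is required for each decision separately. The theorem does not concern confidence bands that hold for all decisions on one event.
\end{remark}

\section{Exact Efficiency via Loss Splitting}\label{sec3}
The certificate behind Theorem~\ref{price}(i) uses a separate neighborhood for each asset, with a size that depends on the position held. We now extend this idea to general risk functionals and make it exact.

\subsection{Concave Risk Functionals}
\begin{assumption}\label{concave}
There are $\Lambda<\infty$ and a measurable map $Q\mapsto\varphi_Q$ into functions on $\Y$ with $\|\varphi_Q\|_\infty\le\Lambda$ and $\Lip(\varphi_Q)\le\Lambda$, such that $R(Q)=\E_Q\varphi_Q$ and $R(Q')\le\E_{Q'}\varphi_Q$ for all $Q,Q'$.
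\end{assumption}

Let $\Delta(Q,Q')=\sup_A|Q(A)-Q'(A)|$, where $A$ ranges over intersections of two half-spaces.

\begin{definition}[Regularity]
$R$ is \emph{regular at $P$} if $\|\varphi_Q-\varphi_P\|_\infty\to0$ as $W_1(Q,P)\to0$ and, for some $C$,
\begin{equation}\label{reg}
\E_P\varphi_Q-R(P)\le C\{W_1(Q',P)+\Delta(Q,Q')^2\}\qquad\text{for all }Q,Q'.
\end{equation}
\end{definition}

The expectation of a Lipschitz loss is regular at every $P$. Two further examples cover the main criteria of \citet{XL25}.

\begin{example}[Rank-dependent utility]
Let $Z(y)=\ell(\alpha^\top y)\in[a,b]$ with $\ell:\R\to\R$ convex, and let $F_Q$ be its distribution function. Let $g$ be a convex distortion with Lipschitz derivative, and $R(Q)=b-\int_a^bg(F_Q(s))\,ds$. Take
\[
\varphi_Q(y)=R(Q)-\int_a^bg'(F_Q(s))\big(\one\{Z(y)\le s\}-F_Q(s)\big)ds.
\]
Convexity of $g$ gives Assumption~\ref{concave}. Also $\|\varphi_Q-\varphi_P\|_\infty\le C\int|F_Q-F_P|$ and $\E_P\varphi_Q-R(P)\le C\int(F_Q-F_P)^2$. Since $\int|F_{Q'}-F_P|\le CW_1(Q',P)$ and $|F_Q-F_{Q'}|\le\Delta(Q,Q')$, the functional is regular at every $P$.
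\end{example}

\begin{example}[Optimal values]\label{optval}
Let $R(Q)=\min_u\E_Qf(u,Y)$, where $u=(\alpha,t)$ ranges over a compact convex set and $f$ is a finite sum of terms $\ell(a\alpha^\top y+bt)$ with $\ell:\R\to\R$ convex. This includes mean--variance and mean--CVaR portfolio selection. Take $\varphi_Q=f(u_Q,\cdot)$ for a minimizer $u_Q$. Then $R$ is regular at $P$ if $\E_Pf(u,Y)-R(P)\ge c\|u-u_P\|_2^2$ for some $c>0$ and all feasible $u$. Indeed, the derivative of each term along a segment is a product of two bounded monotone functions of linear forms in $y$. The layer-cake formula gives
\[
\E_P\varphi_Q-R(P)\le(\E_P-\E_Q)(\varphi_Q-\varphi_P)\le2\Lambda W_1(Q',P)+C\Delta(Q,Q')\|u_Q-u_P\|_2.
\]
Quadratic growth yields \eqref{reg}, and the choice $Q'=Q$ yields $u_Q\to u_P$.
\end{example}

\subsection{The Efficiency Bound}
For a Lipschitz function $\psi$ on $\Y$, let $|\nabla\psi|(y)$ be the limit of its Lipschitz constants on shrinking neighborhoods of $y$ in $\Y$. For smooth $\psi$ this is $\|\nabla\psi(y)\|_*$. Put
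\[
|\psi|_P=\big(\E_P|\nabla\psi|^{q^*}\big)^{1/q^*}\quad(q>1),\qquad|\psi|_P=\Lip(\psi)\quad(q=1).
\]

\begin{definition}[Splitting norm]
A \emph{splitting} of $\varphi$ consists of radii $0=t_0<t_1<\dots<t_J$ and Lipschitz functions with $\varphi_1+\dots+\varphi_J=\varphi$. With $\nu_j=t_j^\kappa-t_{j-1}^\kappa$, define
\begin{equation}\label{gamma}
\Gamma_P(\varphi)=\inf_{\text{splittings}}\Bigg\{\sum_jt_j|\varphi_j|_P+\Big(\sum_j\frac{\Var_P(\varphi_j)}{\nu_j}\Big)^{1/2}\Bigg\}.
\end{equation}
\end{definition}

The two terms are the worst-case bias and the standard deviation, in units of $h$, when $\varphi_j$ is averaged over the shell $t_{j-1}h<d_i\le t_jh$. Multiplying all radii by $\lambda$ multiplies them by $\lambda$ and $\lambda^{-\kappa/2}$. Hence weighting the two terms by $a,b>0$ changes the infimum to $a^\theta b^{1-\theta}\Gamma_P(\varphi)$.

For $\gamma\in[0,1]$, let $\M_N(P,\gamma)$ be the models with $P_0=P$ and $W_q(P_i,P)\le\gamma d_i$. We measure conservatism by the largest median excess over these models:
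\[
\mathrm{slack}_N(\widehat R;P,\gamma)=\inf\big\{s\ge0:\ \PP(\widehat R-R(P)\le s)\ge1/2\ \text{ throughout }\M_N(P,\gamma)\big\}.
\]
Thus $\gamma=1$ is the worst case with target $P$, and $\gamma=0$ is the case in which the covariates happen to be irrelevant. Honesty is always required on all of $\M_N$.

\begin{theorem}\label{exact}
Let $R$ satisfy Assumption~\ref{concave}, fix $\gamma\in[0,1]$, and put
\[
C^*(P)=(1+\gamma)^\theta z^{1-\theta}\,\Gamma_P(\varphi_P).
\]
\begin{itemize}
\item[(i)] Every sequence of honest certificates satisfies $\liminf_N\mathrm{slack}_N(\widehat R;P,\gamma)/h\ge C^*(P)$ at every $P$ where $R$ is regular.
\item[(ii)] There is one sequence of honest certificates, not depending on $P$, with $\lim_N\mathrm{slack}_N(\widehat R;P,\gamma)/h=C^*(P)$ at every such $P$.
\end{itemize}
\end{theorem}

\begin{remark}
Scalar observation weights correspond to splittings in which each $\varphi_j$ is a multiple of $\varphi$. By scaling, the best of these costs $c_\kappa|\varphi|_P^\theta\Var_P(\varphi)^{(1-\theta)/2}$ for a constant $c_\kappa>0$. This can exceed $\Gamma_P(\varphi)$ by any factor, even for $m=1$. For $P$ uniform on $[0,1]$ and $\varphi(y)=y+k^{-1/2}\sin ky$, it is of order $k^{\theta/2}$. Assigning the oscillating term to $t_1=k^{\theta-1}$ and the linear term to $t_2=1$ costs only $O(1+k^{\theta-1/2})$.
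\end{remark}

\subsection{The Efficient Certificate}\label{cert}
A \emph{design of level $k$} consists of radii $t_1<\dots<t_J=k$ that are consecutive positive multiples of $2^{-k}$, and polynomials $\varphi_2,\dots,\varphi_J$ of degree at most $k$ with coefficients in $[-k,k]$. Given a function $f$ and a law $Q$, set $\varphi_1=f-\sum_{j\ge2}\varphi_j$ and
\[
B(f,Q)=t_1\Lip(\varphi_1)+\sum_{j\ge2}t_j|\varphi_j|_Q,\qquad S(f,Q)=\Big(\sum_j\Var_Q(\varphi_j)/\nu_j\Big)^{1/2}.
\]
The certificate is computed in three steps.
\begin{enumerate}
\item Let $\widetilde P$ be the empirical law of the pilot sample $I_0=\{i:d_i\le h/\log N\}$, and let $\widetilde\varphi=\varphi_{\widetilde P}$.
\item Choose a design of level $k$ that minimizes $(1+\gamma)B(\widetilde\varphi,\widetilde P)+zS(\widetilde\varphi,\widetilde P)$. For each value of $t_1$ this is a finite-dimensional convex program. Call the resulting values $\widetilde B$ and $\widetilde S$.
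\item With $I_j=\{i\notin I_0:t_{j-1}h<d_i\le t_jh\}$, report
\begin{equation}\label{Rk}
\widehat R_k=T+h\big(\widetilde B+z\widetilde S+1/k\big),\qquad T=\sum_{j=1}^J\frac1{|I_j|}\sum_{i\in I_j}\varphi_j(Y_i).
\end{equation}
\end{enumerate}
The level $k$ grows slowly with $N$, as specified in the proof. The proof shows that \eqref{Rk} bounds $\E_{P_0}\widetilde\varphi$ with probability at least $1-\eta$. In Example~\ref{optval} it therefore certifies the out-of-sample risk of the decision $u_{\widetilde P}$, and by Theorem~\ref{exact}(i) no valid pair of a decision and a certificate is asymptotically tighter. The construction establishes attainability. We do not claim that it runs in polynomial time or that it is sharp in small samples.

\section{Optimal Rates for Conditional Quantiles}\label{sec4}
For quantiles, splitting improves the rate of convergence. Let $\Y=[0,1]$ with the usual distance, fix $\tau\in(0,1)$, and let $v(Q)=\inf\{y:Q(Y\le y)\ge\tau\}$. Then $v(P_0)$ is the CoVaR of \citet{AB16}. Define $w_N$ and $\bar w_N$ by Table~\ref{rates}.

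\begin{table}[ht]
\centering
\caption{Conservatism of honest certificates for a conditional quantile}\label{rates}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
\hline
Regime&Optimal rate $w_N$&Union-ball lower bound $\bar w_N$\\\hline
$\kappa<q$&$N^{-1/(\kappa+2)}$&$N^{-1/(\kappa+2+\kappa/q)}$\\
$\kappa=q$&$N^{-1/(\kappa+2)}(\log N)^{(\kappa+1)/(\kappa+2)}$&$N^{-1/(\kappa+3)}$\\
$\kappa>q$&$N^{-1/(\kappa+1+\kappa/q)}$&$N^{-1/(\kappa+2+\kappa/q)}$\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{covar}
Consider certificates for $v$ that are honest on all of $\M_N$.
\begin{itemize}
\item[(i)] There is one such that, for any $0<\underline f\le\bar f$, we have $(\widehat R-v(P_0))_+=O_\PP(w_N)$ uniformly over the models in which $P_0,\dots,P_N$ have densities at most $\bar f$ and $P_0$ has density at least $\underline f$.
\item[(ii)] If a certificate satisfies $(\widehat R-\tau)_+=O_\PP(a_N)$ when all $P_i$ are uniform, then $\liminf a_N/w_N>0$.
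\item[(iii)] If, in (ii), $\widehat R=\sup_{Q\in\K}v(Q)$ for a union-ball set \eqref{ub} with covariate-determined $\V$, then $\liminf a_N/\bar w_N>0$.
\end{itemize}
\end{theorem}

The ratio $\bar w_N/w_N$ grows at least as a power of $N$ for every $\kappa$ and $q$. The certificate in (i) is explicit. It bounds a tail indicator by a sum of $O(\log N)$ piecewise linear functions, and assigns the narrow pieces to the nearest observations.

\section*{Supplement: Technical Appendices}
\subsection*{EC.1. Standard Results Used in the Proofs}
\begin{itemize}
\item[(F1)] The squared Hellinger distance $H^2=\int(\sqrt{d\PP}-\sqrt{d\QQ})^2$ is subadditive over products, and total variation is at most $H$. If $\log(d\QQ_N/d\PP_N)$ converges in law under $\PP_N$ to $\mathcal N(-\zeta^2/2,\zeta^2)$ and $\QQ_N(A_N)\le\eta$, then $\limsup\PP_N(A_N)\le\Phi(\zeta-z)$. The last statement follows from the Neyman--Pearson lemma and Le Cam's third lemma.
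\item[(F2)] If $\widetilde P$ is the empirical law of $n$ independent observations in $\R^m$ whose laws average to $\bar P$, then $\E\Delta(\widetilde P,\bar P)\le C_mn^{-1/2}$. This is the Vapnik--Chervonenkis bound, whose symmetrization proof does not need identical laws.
\item[(F3)] Let a weakly continuous curve of laws $(\mu_s)_{s\in[0,1]}$ on $\R^m$ solve $\partial_s\mu_s+\operatorname{div}(V_s\mu_s)=0$, with $\iint\|V_s\|^qd\mu_s\,ds<\infty$ for some $q>1$. Then there is a random absolutely continuous path with $\dot Y_s=V_s(Y_s)$ and $Y_s\sim\mu_s$ \citep[Theorem 8.2.1]{AGS08}.
\item[(F4)] A convex function of independent $[0,1]$-valued variables that is $\zeta$-Lipschitz for the Euclidean norm has variance at most $\zeta^2$ \citep[Theorem 3.17]{BLM13}.
\end{itemize}

\subsection*{EC.2. Main Proofs}
\subsection*{EC.2.1. Proofs of Section \ref{sec2}}
\begin{proof}[\bf Proof of Theorem \ref{price}]
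All numbers $c_k$ below lie between a constant multiple of $m^{-1/(\kappa+1)}$ and $1$. We take $N$ so large that \eqref{count} holds within a factor of two at all radii used. Note that $\omega_k^{\kappa+2}=s_k^2$ and $1-1/r=1/(\kappa+2)$.

\emph{An estimator.} Given $c_1,\dots,c_m$, let $\widehat\mu_k$ be the average of $Y_{ik}$ over $\{i:d_i\le c_kh\omega_k\}$. Each coordinate map is $1$-Lipschitz, and the variables $Y_{ik}$ are uncorrelated. Hence
\begin{equation}\label{bv}
|\E\alpha^\top\widehat\mu-R_\alpha(P_0)|\le h\sum_kc_k|\omega_k\alpha_k|,\qquad\Var(\alpha^\top\widehat\mu)\le2h^2\sum_kc_k^{-\kappa}(\omega_k\alpha_k)^2.
\end{equation}
Call these bounds $B$ and $V$. By Chebyshev's inequality, $\alpha^\top\widehat\mu+B+\sqrt{V/\eta}$ is honest. Its error is at most $2B+(1+\eta^{-1/2})\sqrt V$.

\emph{A family of models.} Put $a_k=c_kh\omega_k$ and $d_0=0$. Let the $\xi_{ik}$ be independent with density $f(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. For $\sigma\in\{\pm1\}^m$ and $0\le i\le N$, let $P_i$ be the law of
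\begin{equation}\label{family}
Y_{ik}=s_k\xi_{ik}+\sigma_ka_k\one\{d_i<4a_k\},\qquad k=1,\dots,m.
\end{equation}
For large $N$ these laws live on $\Y$. The law $P_0$ is the translate of $P_i$ by the vector $(\sigma_ka_k\one\{4a_k\le d_i\})_k$, whose maximum norm is at most $d_i/4$. In case (b) we will have $a_{k+1}\le a_k/\sqrt2$, so its $\ell_1$ norm is at most $d_i/(4-2\sqrt2)\le d_i$. In both cases \eqref{family} belongs to $\M_N^\perp$.

Since $\int((\sqrt f)')^2=\pi^2$, the squared Hellinger distance between the two possible laws of the column $(Y_{ik})_{i\ge1}$ satisfies
\begin{equation}\label{hell}
H_k^2\le n(4a_k)\,\pi^2(2a_k/s_k)^2\le C_1c_k^{\kappa+2},\qquad C_1=8\pi^24^\kappa.
\end{equation}

\emph{(i)} By homogeneity assume $\|\alpha\|_{\omega,r}=1$. Put
\[
b_k=|\omega_k\alpha_k|,\qquad\bar b_k=\max\Big\{1/m,\ \max_lb_l2^{-|k-l|/2}\Big\}.
\]
Then $b_k\le\bar b_k\le1$ and $\bar b_{k+1}\le\sqrt2\,\bar b_k$. Young's convolution inequality gives $\|\bar b\|_r\le7$. With $c_k=\bar b_k^{1/(\kappa+1)}$, both sums in \eqref{bv} are at most $\sum_k\bar b_k^r\le49$. This proves the upper bound.

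For the lower bound take $c_k=c\,\bar b_k^{1/(\kappa+1)}$, where $49C_1c^{\kappa+2}=1/4$. Choose $\sigma$ with $\sigma_k\alpha_k=|\alpha_k|$. By \eqref{hell} and (F1), the models $\sigma$ and $-\sigma$ are within total variation $1/2$. Their values of $R_\alpha$ differ by $2h\sum_kb_kc_k\ge2ch$. Any statistic therefore errs by at least $ch$ with probability at least $1/4$ in one of them.

\emph{(ii)} Write $\widehat R=\widehat R_\K$, and suppose that $\err(\widehat R(\alpha),\alpha)\le\lambda h\|\alpha\|_{\omega,r}$ for all $\alpha$. By (i), it suffices to bound $\lambda$ from below. Use \eqref{family} with all $c_k$ equal to $c$, defined by
\[
\sqrt2\,\epsilon=\tfrac12m^{-1/(\kappa+2)},\qquad\epsilon^2=C_1c^{\kappa+2}.
\]
Draw $\sigma$ uniformly and then draw the data. Given the data, the signs $\sigma_k$ are independent, with means $\mu_k$, say. If $p_\pm$ are the two densities of column $k$, then
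\[
\E\mu_k^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H_k^2\le\epsilon^2.
\]
Given the data, couple $\sigma$ coordinatewise to a uniform sign vector $\sigma'$ so that $\sigma_k\ne\sigma_k'$ has conditional probability $|\mu_k|/2$. Then $\sigma'$ is independent of the data.

Let $\alpha^\sigma=(\sigma_k/\omega_k)_k$, so that $\|\alpha^\sigma\|_{\omega,r}=m^{1/r}$. Let $M_k=\max_\pm|\widehat R(\pm e_k/\omega_k)|$, where $e_k$ is the $k$th unit vector. A supremum of linear functions is sublinear, so
\begin{equation}\label{sub}
\widehat R(\alpha^\sigma)\le\widehat R(\alpha^{\sigma'})+2\sum_k\one\{\sigma_k\ne\sigma_k'\}M_k.
\end{equation}
We take the expectation of each term.
\begin{itemize}
\item In model $\sigma$ the risk of $\alpha^\sigma$ is $chm$. Thus $\E\widehat R(\alpha^\sigma)\ge chm-\lambda hm^{1/r}$.
\item The joint law of $\sigma'$ and the data is unchanged if $\sigma'$ is replaced by a uniform vector independent of both $\sigma$ and the data. The risk of the resulting portfolio has mean zero. Thus $\E\widehat R(\alpha^{\sigma'})\le\lambda hm^{1/r}$.
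\item The risk of $\pm e_k/\omega_k$ has absolute value $ch$, so $\E M_k^2\le2(c+\lambda)^2h^2$. The last term of \eqref{sub} has mean $\sum_k\E|\mu_k|M_k\le\sqrt2\,\epsilon m(c+\lambda)h$.
\end{itemize}
Dividing by $hm$ gives
\[
c\le2\lambda m^{-1/(\kappa+2)}+\tfrac12m^{-1/(\kappa+2)}(c+\lambda),
\]
so $\lambda\ge c\,m^{1/(\kappa+2)}/5$. Since $c$ is a constant multiple of $m^{-2/(\kappa+2)^2}$, this is the claimed bound.

\emph{(iii)} Take all $c_k$ equal to $c=m^{-2/(\kappa+2)^2}$. Let $\K$ consist of the laws on $\R^m$ with mean $\widehat\mu+u+u'$, where $|u_k|\le ch\omega_k$ and $\sum_k(u_k'/\omega_k)^2\le2h^2c^{-\kappa}/\eta$. Then $\widehat R_\K(\alpha)=\alpha^\top\widehat\mu+B+\sqrt{V/\eta}$, which is honest. By H\"older's inequality and $r\le2$, its error is at most
\[
Ch\big(c\,m^{1/(\kappa+2)}+c^{-\kappa/2}\big)\|\alpha\|_{\omega,r}=2Ch\,m^{\kappa/(\kappa+2)^2}\|\alpha\|_{\omega,r}.
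\]
Part (i) completes the proof.
\end{proof}

\subsection*{EC.2.2. Proofs of Section \ref{sec3}}
Fix $P$ and write $\|\cdot\|_2$ for the norm of $L^2(P)$. For centered $f\in L^2(P)$ define
\[
\|f\|_-=\sup\{\E_P[f\psi]:\ \psi\in C^\infty(\R^m),\ |\psi|_P\le1\}.
\]
We need three lemmas. For $q=2$, part (i) of the first is a known comparison; see \citet{P18}.

\begin{lemma}\label{transport}
(i) If $f,f'$ are bounded and centered, and $1+f,1+f'\ge c>0$, then
\[
W_q((1+f)P,(1+f')P)\le c^{-1/q^*}\|f-f'\|_-.
\]
(ii) Every centered $f\in L^2(P)$ with $\|f\|_-<\infty$ is a limit of bounded centered functions in the norm $\|\cdot\|_2+\|\cdot\|_-$.
\end{lemma}
\begin{proof}
For $q=1$, (i) is Kantorovich--Rubinstein duality, and (ii) follows from $\|f\|_-\le\operatorname{diam}(\Y)\|f\|_2$. Let $q>1$. By the Hahn--Banach theorem, $\|f\|_-$ is the least $L^q(P)$ norm of a vector field $V$ such that
\begin{equation}\label{div}
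\E_P[f\psi]=\E_P[V\cdot\nabla\psi]\qquad\text{for all smooth }\psi.
\end{equation}

(i) Take such a field $V$ for $f'-f$, and let $\varrho_s=1+f+s(f'-f)\ge c$. The curve $\varrho_sP$ solves the continuity equation with velocity $V/\varrho_s$. By (F3) and Jensen's inequality,
\[
W_q^q\le\int_0^1\E_P[\|V\|^q\varrho_s^{1-q}]\,ds\le c^{1-q}\|f-f'\|_-^q.
\]

(ii) Let $\mathcal D\subset L^2\times L^q$ be the space of pairs $(f,V)$ satisfying \eqref{div}, and let $\mathcal D_\infty$ be the pairs with bounded $f$. We show that $\mathcal D_\infty$ is dense in $\mathcal D$. Suppose that $(F,G)\in L^2\times L^{q^*}$ satisfies $\E_P[fF]=\E_P[V\cdot G]$ on $\mathcal D_\infty$. Hahn--Banach in $L^1\times L^{q^*}$ gives smooth $\psi_n$ with $\psi_n\to F$ in $L^1$ and almost surely, and $\nabla\psi_n\to G$ in $L^{q^*}$. For $(f,V)\in\mathcal D$, apply \eqref{div} to $K\tanh(\psi_n/K)$. Letting $n\to\infty$ and then $K\to\infty$, dominated convergence gives $\E_P[fF]=\E_P[V\cdot G]$. So every continuous functional that vanishes on $\mathcal D_\infty$ vanishes on $\mathcal D$.
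\end{proof}

\begin{lemma}\label{dual}
Let $\varphi$ be Lipschitz and $\eps>0$. There is a step function $t\mapsto f_t$ on $[0,\infty)$, with finitely many steps, bounded centered values and $f_t=0$ for large $t$, such that
\[
\|f_t-f_0\|_-\le t\ \text{ for all }t,\qquad\int_0^\infty\|f_t\|_2^2\,d(t^\kappa)\le1,\qquad\E_P[\varphi f_0]\ge\Gamma_P(\varphi)-\eps.
\]
\end{lemma}
\begin{proof}
Fix $\lambda>1$ and integers $n\ge K\ge1$. Use the radii $t_j=\lambda^j$, now indexed by $-2n\le j\le n$, with $\nu_{-2n}=t_{-2n}^\kappa$. The infimum in \eqref{gamma} over splittings with these radii is a seminorm on the Lipschitz functions. By Hahn--Banach it dominates a linear functional $L$ with $L(\varphi)\ge\Gamma_P(\varphi)$.

The functional $(\varphi_j)_j\mapsto\sum_jL(\varphi_j)$ is thus dominated by the sum of the two seminorms in \eqref{gamma}. By Hahn--Banach again, it is a sum of two linear functionals, one dominated by each. The Riesz representation of the second gives centered $e_j\in L^2(P)$ with
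\begin{equation}\label{hb}
|L(\psi)-\E_P[e_j\psi]|\le t_j|\psi|_P\quad\text{for all }j,\psi,\qquad\sum_j\nu_j\|e_j\|_2^2\le1.
\end{equation}
In particular, $\|e_j-e_l\|_-\le t_j+t_l$. Since $\nu_j\ge(1-\lambda^{-\kappa})t_j^\kappa$, there are indices $a\in(-2n,-n]$ and $l\in(0,n]$ with
\[
t_a^\kappa\|e_a\|_2^2,\ \ t_l^\kappa\|e_l\|_2^2\ \le\ \delta_n^2:=\frac1{n(1-\lambda^{-\kappa})}.
\]
Define
\[
f_t=\begin{cases}e_a-e_l,&t<t_{a+K},\\ e_j-e_l,&t_j\le t<t_{j+1},\ a+K\le j<l,\\0,&t\ge t_l.\end{cases}
\]
Then $\|f_t-f_0\|_-\le(1+\lambda^{-K})t$. Minkowski's inequality and $\nu_{j+1}=\lambda^\kappa\nu_j$ for $j>-2n$ give
\[
\Big(\int\|f_t\|_2^2\,d(t^\kappa)\Big)^{1/2}\le\lambda^{\kappa/2}+(\lambda^{K\kappa/2}+1)\delta_n.
\]
By \eqref{hb}, $\E_P[\varphi f_0]\ge\Gamma_P(\varphi)-\lambda^{-n}|\varphi|_P-\delta_n\|\varphi\|_2$.

Choose $\lambda$ close to $1$, then $K$ large, and then $n$ large. By Lemma~\ref{transport}(ii), we may replace the finitely many nonzero values by bounded ones. This changes the three bounds arbitrarily little, because $f_t=f_0$ near $t=0$. Finally divide by a constant slightly larger than $1$.
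\end{proof}

\begin{lemma}\label{poly}
For every Lipschitz $\psi$ there are polynomials $\pi_n\to\psi$ uniformly on $\Y$ with $\limsup\Lip(\pi_n)\le\Lip(\psi)$ and $\limsup|\pi_n|_P\le|\psi|_P$.
\end{lemma}
\begin{proof}
Let $\xi$ have a smooth density supported in the interior of $\Y$, and put $\psi_\eps(y)=\E\psi((1-\eps)y+\eps\xi)$. This function is smooth and converges uniformly to $\psi$. Its gradient at $y$ is bounded by the Lipschitz constant of $\psi$ within distance $2\eps\operatorname{diam}(\Y)$ of $y$. Dominated convergence gives both bounds for $\psi_\eps$. Now approximate $\psi_\eps$ by polynomials in $C^1(\Y)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exact}(i)]
Take $f_t$ from Lemma~\ref{dual} for $\varphi_P$. Put $A=(1+\gamma)^\theta z^{1-\theta}$ and $F_t=(1-\eps)Af_{(1+\gamma)t/A}$. Since $A^{\kappa+2}=(1+\gamma)^\kappa z^2$,
\[
\|F_t-F_0\|_-\le(1-\eps)(1+\gamma)t,\qquad\zeta^2:=\int\|F_t\|_2^2\,d(t^\kappa)\le(1-\eps)^2z^2.
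\]
Let $U_i=(F_0-F_{d_i/h})/(1+\gamma)$, and define
\[
P_0=P,\quad P_i=(1+h\gamma U_i)P,\qquad Q_0=(1+hF_0)P,\quad Q_i=(1+hF_0-hU_i)P.
\]
All densities are $1+O(h)$ uniformly. By Lemma~\ref{transport}(i), for large $N$ the first tuple belongs to $\M_N(P,\gamma)$ and the second to $\M_N$. Let $\PP$ and $\QQ$ be the corresponding laws of the data.

We have $Q_i-P_i=hF_{d_i/h}P$. The log-likelihood ratio is therefore a sum of $O(h^{-2})$ independent terms of size $O(h)$. By \eqref{count}, $h^2\sum_i\|F_{d_i/h}\|_2^2\to\zeta^2$. A second-order expansion and Lindeberg's theorem show that it converges under $\PP$ to $\mathcal N(-\zeta^2/2,\zeta^2)$.

Honesty gives $\QQ(\widehat R<R(Q_0))\le\eta$. By (F1), $\limsup\PP(\widehat R<R(Q_0))\le\Phi(\zeta-z)<1/2$. Hence, for large $N$,
\[
\mathrm{slack}_N\ge R(Q_0)-R(P)=\E_P\varphi_{Q_0}-R(P)+h\E_P[F_0\varphi_{Q_0}]\ge h\E_P[F_0\varphi_{Q_0}].
\]
By regularity, $\E_P[F_0\varphi_{Q_0}]\to\E_P[F_0\varphi_P]\ge(1-\eps)A(\Gamma_P(\varphi_P)-\eps)$. Let $\eps\downarrow0$.
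\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exact}(ii)]
\emph{The pilot.} We have $|I_0|\sim h^{-2}(\log N)^{-\kappa}$. The average $\bar P$ of the pilot laws satisfies $W_1(\bar P,P_0)\le h/\log N$. Partitioning $\Y$ into finitely many small cells and applying Chebyshev's inequality shows that $W_1(\widetilde P,P_0)\to0$ in probability, uniformly over $\M_N$. If $R$ is regular at $P$, then \eqref{reg} with $Q'=\bar P$ and (F2) give, uniformly over $\M_N(P,\gamma)$,
\begin{equation}\label{pilot}
\|\widetilde\varphi-\varphi_P\|_\infty=o_\PP(1),\qquad\E_P\widetilde\varphi-R(P)=o_\PP(h).
\end{equation}

\emph{A fixed level.} Fix $k$. All pieces $\varphi_j$ have sup norm and Lipschitz constant at most some $C_k$, and the polynomial pieces have second derivatives at most $C_k$. Write $B=B(\widetilde\varphi,P_0)$ and $S=S(\widetilde\varphi,P_0)$ for the selected design. The following hold as $N\to\infty$, uniformly over $\M_N$.
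\begin{itemize}
\item[(a)] $|\widetilde B-B|+|\widetilde S-S|\to0$ in probability. Indeed, $B(f,\cdot)$ and $S(f,\cdot)$ are $W_1$-equicontinuous over designs of level $k$ and functions $f$ with $\|f\|_\infty,\Lip(f)\le\Lambda$.
\item[(b)] $|\E[T\mid\text{pilot}]-\E_{P_0}\widetilde\varphi|\le h(B+o(1))$, with $\gamma B$ in place of $B$ on $\M_N(P_0,\gamma)$. For the first piece, and for all pieces if $q=1$, this is the Lipschitz bound. For $q>1$ and $j\ge2$, Taylor's formula and H\"older's inequality under an optimal coupling give
\[
|\E_{P_i}\varphi_j-\E_{P_0}\varphi_j|\le|\varphi_j|_{P_0}W_q(P_i,P_0)+C_k'W_q(P_i,P_0)^{\min(q,2)}.
\]
\item[(c)] Given the pilot, the L\'evy distance between the law of $Z=(T-\E[T\mid\text{pilot}])/h$ and $\mathcal N(0,S^2)$ is $o(1)$, uniformly in the pilot. Indeed, $h^2|I_j|\to\nu_j$. So $Z$ is a sum of independent centered terms of size $O(h)$, with total variance $S^2+o(1)$, and Lindeberg's theorem applies along any sequence of models and pilots for which $S$ converges.
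\end{itemize}
Since $S$ is at most a constant $C_k''$, these facts give
\[
\PP(\widehat R_k<\E_{P_0}\widetilde\varphi)\le\PP\Big(Z\le-zS-\frac1{2k}\Big)+o(1)\le\Phi\Big(-z-\frac1{4kC_k''}\Big)+o(1),
\]
which is below $\eta$ for large $N$.

\emph{Choice of level.} Call $k\le N$ admissible if the following hold throughout $\M_N$: all shells of all designs of level $k$ are nonempty; $\PP(\widehat R_k<\E_{P_0}\widetilde\varphi)\le\eta$; the errors in (b) and (c) are at most $1/k$; and the error in (a) exceeds $1/k$ with probability at most $1/k$. Admissibility does not depend on the outcomes or on the true model. Use the largest admissible level $k_N$, and report $\Lambda$ if there is none. This certificate is honest for every $N$, because $R(P_0)\le\E_{P_0}\widetilde\varphi\le\Lambda$. Each fixed $k$ is eventually admissible, so $k_N\to\infty$.

\emph{A comparison design.} Let $R$ be regular at $P$, and fix $\eps\in(0,1)$. Choose a splitting $(t_j,\psi_j)$ of $\varphi_P$ with dyadic rational radii whose cost, with weights $1+\gamma$ and $z$, is less than $C^*(P)+\eps$. Insert a new innermost dyadic radius $t'$. Replace each $\psi_j$ by a polynomial $\pi_j$ from Lemma~\ref{poly}, and assign the remainder $f-\sum_j\pi_j$ to the new shell.

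When $\Lip(f)\le\Lambda$ and the polynomials are accurate enough, this remainder has Lipschitz constant at most $\Lambda+\sum_j\Lip(\psi_j)+1$. Choose $t'$ small enough that its bias term, and the change in the next shell, are negligible. Then choose the polynomials so accurate that $\Var_P(\varphi_P-\sum_j\pi_j)/(t')^\kappa$ is negligible. We obtain a fixed design with
\[
(1+\gamma)B(f,Q)+zS(f,Q)\le C^*(P)+2\eps
\]
whenever $\Lip(f)\le\Lambda$ and $\|f-\varphi_P\|_\infty+W_1(Q,P)$ is small enough.

For large $k$, refine this to a design of level $k$. To do so, share each polynomial among the subshells of its shell in proportion to their values of $\nu$, and put zero on the remaining shells. This leaves $S$ unchanged and does not increase $B$. By \eqref{pilot}, the selected design therefore satisfies
\begin{equation}\label{sel}
(1+\gamma)\widetilde B+z\widetilde S\le C^*(P)+2\eps
\end{equation}
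with probability tending to one.

\emph{Conclusion.} By (a), (b), \eqref{pilot} and \eqref{sel}, we have $\widehat R-R(P)\le h(Z+C^*(P)+3\eps)$ with probability tending to one, uniformly over $\M_N(P,\gamma)$. By (a) and \eqref{sel}, $S\le(C^*(P)+3)/z$ with probability tending to one. So (c) shows that $\PP(Z\le\eps)$ eventually exceeds a constant larger than $1/2$. Thus $\mathrm{slack}_N\le h(C^*(P)+4\eps)$ for large $N$. Together with (i), this gives the limit.
\end{proof}

\subsection*{EC.2.3. Proofs of Section \ref{sec4}}
\begin{proof}[\bf Proof of Theorem \ref{covar}(i)]
\emph{Scales.} Write $w=w_N$. For a constant $A\ge1$ chosen below, let $u_j=2^jAw$, and let $J$ be the first index with $u_J\ge1$. Put
\[
b_j=c_Nh\,u_j^{(q+2)/(q(\kappa+2))},\qquad e_j=h\,u_j^{(q-\kappa)/(q(\kappa+2))},
\]
where $c_N=(\log N)^{-1/(\kappa+2)}$ if $\kappa=q$, and $c_N=1$ otherwise. Sums below run over $0\le j\le J$. The $e_j$ increase geometrically if $\kappa<q$, are constant if $\kappa=q$, and decrease geometrically if $\kappa>q$. In each case the definition of $w$ gives $\sum c_Ne_j\le Cw$ and $\sum c_N^{-\kappa}e_j^2\le Cw^2$, with $C$ independent of $A$.

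We have $b_ju_j^{-1/q}=c_Ne_j$ and $u_j/(Nb_j^\kappa)\asymp c_N^{-\kappa}e_j^2$. In particular $Nb_j^\kappa\gtrsim1/w$, so Assumption~\ref{design} applies. The disjoint shells $I_j=\{i:b_{j-1}<d_i\le b_j\}$ thus have sizes $n_j\asymp Nb_j^\kappa$. For large $N$,
\begin{equation}\label{sums}
\sum_jb_ju_j^{-1/q}\le Cw,\qquad\sum_j\frac{u_j}{n_j}\le Cw^2,\qquad\sum_j\Big(\frac{b_j}{u_j}\Big)^q\le Cw,\qquad\sum_j\frac1{n_ju_j}\le\frac C{A^2}.
\end{equation}
The last two bounds follow from the first two and $u_j\ge Aw$. Choose $A$ so that the last sum is at most $\eta/8$. For the finitely many remaining $N$, report $1$.

\emph{The certificate.} Fix $y\in[0,1]$. Let $\psi_j(x)=\min\{1,(1-(y-x)/u_j)_+\}$, and put $\varphi_j=\psi_j-\psi_{j+1}$ for $j<J$ and $\varphi_J=\psi_J$. Then $\sum_j\varphi_j=\psi_0\ge\one_{[y,1]}$. On $[0,1]$, each $\varphi_j$ is $1/u_j$-Lipschitz, has absolute value and oscillation at most $1$, and vanishes outside $[y-2u_j,y+2u_j]$. With $E_j=[y-3u_j,y+3u_j]$ it follows that
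\[
|\varphi_j(x)-\varphi_j(x')|\le\one_{E_j}(x)\frac{|x-x'|}{u_j}+\Big(\frac{|x-x'|}{u_j}\Big)^q.
\]
Let $T=\sum_jn_j^{-1}\sum_{i\in I_j}\varphi_j(Y_i)$ and $\pi_j=n_j^{-1}\sum_{i\in I_j}P_i(E_j)$. H\"older's and Jensen's inequalities give
\[
|\E T-\E_{P_0}\psi_0|\le B(\pi):=\sum_j\Big\{\frac{b_j}{u_j}\pi_j^{1-1/q}+\Big(\frac{b_j}{u_j}\Big)^q\Big\},\qquad\Var T\le V(\pi):=\sum_j\frac{\pi_j}{n_j},
\]
with the convention $0^0=1$. Let $\widehat\pi_j$ be the fraction of shell $j$ that falls in $E_j$, and let $\bar\pi_j=2\widehat\pi_j+u_j$. Define
\[
U(y)=T+B(\bar\pi)+\sqrt{2V(\bar\pi)/\eta},\qquad\widehat R=w+\max\{y\in w\mathbb Z\cap[0,1]:U(y)\ge1-\tau\},
\]
where $\max\emptyset=0$.

\emph{Honesty.} The event $\pi_j>\bar\pi_j$ requires $\pi_j>u_j$ and $\widehat\pi_j<\pi_j/2$. By Chebyshev's inequality it has probability at most $4/(n_ju_j)$. These probabilities sum to at most $\eta/2$. A second use of Chebyshev's inequality gives $U(y)\ge P_0(Y\ge y)$ with probability at least $1-\eta$. Apply this to the largest grid point $y\le v(P_0)$, for which $P_0(Y\ge y)\ge1-\tau$. On that event $\widehat R\ge y+w\ge v(P_0)$.

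\emph{Rate.} Under the density bounds, $\pi_j\le6\bar fu_j$. The variable $M=\max_j\bar\pi_j/u_j\ge1$ therefore satisfies $\E M^2\le C+C\sum_j1/(n_ju_j)\le C'$. By \eqref{sums},
\[
U(y)-P_0(Y\ge y)\le\bar fu_0+(T-\E T)+CwM,
\]
and the right side has second moment at most $Cw^2$. If $y\ge v(P_0)+lw$, then $P_0(Y\ge y)\le1-\tau-\underline flw$, so $\PP(U(y)\ge1-\tau)\le C/l^2$. Summing over grid points gives $\PP(\widehat R>v(P_0)+(l+1)w)\le C/l$ for every integer $l\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{covar}(ii)]
Let $P$ be uniform and $u^*=\min(\tau,1-\tau)$. For a small constant $\eps$, choose a mass $\mu$ and a set of widths $\mathcal U$ as follows.
\begin{itemize}
\item If $\kappa<q$, take $\mu=\eps h$ and $\mathcal U=\{u^*\}$.
\item If $\kappa=q$, take $\mu=\eps h(\log N)^{-1/(\kappa+2)}$ and $\mathcal U=\{2^{-j}u^*:j\ge0,\ 2^{-j}u^*\ge\sqrt h\}$.
\item If $\kappa>q$, take $\mu=\eps w_N$ and $\mathcal U=\{4\mu\}$.
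\end{itemize}
For $u\in\mathcal U$ let $g_u=(2\mu/u)(\one_{(\tau+u/2,\tau+u]}-\one_{[\tau-u,\tau-u/2)})$. These functions have disjoint supports and, for large $N$, are bounded by $1/2$. Also $\|g_u\|_2^2=4\mu^2/u$, and integration by parts gives $\|g_u\|_-\le\mu(2u)^{1/q}$. Put $b_u=C_q\mu u^{1/q}$ and
\[
Q_0=\Big(1+\sum_ug_u\Big)P,\qquad Q_i=\Big(1+\sum_{u:\,b_u>d_i}g_u\Big)P.
\]
By Lemma~\ref{transport}(i), $W_q(Q_i,Q_0)\le2\sum_{u:b_u\le d_i}\mu(2u)^{1/q}$. The sum is geometric, so this is at most $d_i$ for a suitable constant $C_q$.

Each $Nb_u^\kappa$ is at least a positive power of $N$. Bounding each Kullback--Leibler divergence by the $\chi^2$ divergence, we get
\[
\mathrm{KL}\Big(\bigotimes_{i\ge1}Q_i\,\Big\|\,P^{\otimes N}\Big)\le\sum_un(b_u)\frac{4\mu^2}u\le CN\mu^{\kappa+2}\sum_uu^{\kappa/q-1}\le C'\eps.
\]
For small $\eps$, Pinsker's inequality bounds the total variation by $1/4$.

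The distribution function of $Q_0$ equals $y-|\mathcal U|\mu$ for $|y-\tau|\le\frac12\min\mathcal U$, and $|\mathcal U|\mu<\frac12\min\mathcal U$ for large $N$. Hence $v(Q_0)=\tau+|\mathcal U|\mu$. By honesty, $\widehat R\ge\tau+|\mathcal U|\mu$ with probability at least $1-\eta-1/4>1/4$ in the uniform model. In all three cases $|\mathcal U|\mu\asymp w_N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{covar}(iii)]
Suppose that $a_N=o(\bar w_N)$ along a subsequence. Along it, choose $w$ with $a_N=o(w)$, $w=o(\bar w_N)$ and $w\ge\bar w_N/\log N$. Put $t=\tau+w$. In the uniform model,
\begin{equation}\label{tight}
\PP(\widehat R>t)\to0.
\end{equation}
Write $F_p(y)=\sum_ip_i\one\{Y_i\le y\}$. Suprema over $p$ refer to the weights that occur in $\V$. The first three steps derive properties of $\V$ from \eqref{tight}. The fourth shows that they contradict honesty.

\emph{Step 1: $\zeta:=\sup_p\|p\|_2\le C_1w$.} For fixed $p$, the variable $t-F_p(t)$ is centered, has variance of order $\|p\|_2^2$, and has fourth moment $O(\|p\|_2^4)$. Its positive part therefore has mean of order $\|p\|_2$. By the Paley--Zygmund inequality it exceeds $c\|p\|_2$ with probability at least $c$, for some $c>0$ depending only on $\tau$. If $c\|p\|_2>w$, then on this event $F_p(t)<\tau$ and so $\widehat R>t$. This contradicts \eqref{tight}.

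\emph{Step 2: uniform fluctuations.} Let $G=\sup_p(t-F_p(t))$. If $\widehat R\le t$ then $G\le w$, and (F4) gives $\Var G\le\zeta^2$. Hence $\E G\le Cw$. Now let $\chi_i$ be independent Bernoulli variables with arbitrary means. Each $\E\chi_i-\chi_i$ is centered and lies in $[-1,1]$. It is therefore dominated in convex order by the centered two-point variable $(t-\one\{Y_i\le t\})/\min(t,1-t)$, whose values lie outside $(-1,1)$. Applying this one coordinate at a time gives $\E\sup_p\sum_ip_i(\E\chi_i-\chi_i)\le C'w$. By (F4), there is $C_2$, independent of the means, such that
\begin{equation}\label{fluct}
\PP\Big(\sup_p\sum_ip_i(\E\chi_i-\chi_i)\le C_2w\Big)\ge3/4.
\end{equation}

\emph{Step 3: every radius in $\V$ is at most $C_3w^{1+1/q}$.} Fix $(p,\delta)\in\V$, and let $y_1=\tau-(2C_1+1)w$ and $y_2=\tau+2w$. In the uniform model, with probability at least $1/2$, we have $|F_p(y)-y|\le2C_1w$ at both points. On this event, move all the weighted mass in $(y_1,y_2]$ to $y_2$. The transport distance is at most $C_3w^{1+1/q}$. The new quantile is at least $y_2$, because $F_p(y_1)<\tau$. A larger radius $\delta$ would therefore contradict \eqref{tight}.

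\emph{Step 4: failure of honesty.} Let $K$ be a large constant. Obtain $Q_0$ from the uniform law by moving the mass of $[\tau-Kw,\tau+Kw]$ to $\tau+Kw$. Then $v(Q_0)=\tau+Kw$, and $Q_0$ is within distance $b=(2Kw)^{1+1/q}$ of the uniform law. Let $Q_i=Q_0$ if $d_i\le b$, and let $Q_i$ be uniform otherwise. This is a model, and its admissible set is the same $\V$. By Step 1 and Assumption~\ref{design},
\[
\sup_p\sum_{i:d_i\le b}p_i\le\zeta\sqrt{n(b)}=O\Big(\big(Nw^{2+\kappa+\kappa/q}\big)^{1/2}\Big)\to0.
\]
At $y=\tau+Kw/2$ we thus have $\inf_p\E F_p(y)\ge y-o(w)$ in this model. By \eqref{fluct}, with probability at least $3/4$, $\inf_pF_p(y)\ge y-C_2w-o(w)$. On this event, Step 3 and Markov's inequality show that every $Q\in\K$ satisfies
\[
Q(Y\le y+Kw/4)\ge\tau+Kw/2-C_2w-(4C_3/K)^qw-o(w)\ge\tau,
\]
provided that $K$ and then $N$ are large. Hence $\widehat R\le\tau+3Kw/4<v(Q_0)$ with probability at least $3/4$. This contradicts honesty.
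\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Adrian and Brunnermeier(2016)]{AB16} Adrian T, Brunnermeier MK (2016) CoVaR. \emph{American Economic Review} 106.
\bibitem[Ambrosio et~al.(2008)]{AGS08} Ambrosio L, Gigli N, Savar\'e G (2008) \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\bibitem[Armstrong and Koles\'ar(2018)]{AK18} Armstrong TB, Koles\'ar M (2018) Optimal inference in a class of regression models. \emph{Econometrica} 86.
\bibitem[Bickel and Ritov(2003)]{BR03} Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics} 31.
\bibitem[Boucheron et~al.(2013)]{BLM13} Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Dombry et~al.(2023)]{DMP23} Dombry C, Modeste T, Pic R (2023) Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.
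\bibitem[Donoho(1994)]{D94} Donoho DL (1994) Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.
\bibitem[Duchi et~al.(2021)]{DGN21} Duchi JC, Glynn PW, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Mathematics of Operations Research} 46.
\bibitem[Esteban-P\'erez and Morales(2022)]{EM22} Esteban-P\'erez A, Morales JM (2022) Distributionally robust stochastic programs with side information based on trimmings. \emph{Mathematical Programming} 195.
\bibitem[Fang et~al.(2026)]{F26} Fang L, Cheng J, Hanasusanto GA, Wang Y (2026) Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.
\bibitem[Giles(2008)]{G08} Giles MB (2008) Multilevel Monte Carlo path simulation. \emph{Operations Research} 56.
\bibitem[Im and Kurisu(2026)]{IK26} Im CJ, Kurisu D (2026) Robust local Fr\'echet regression: Nonasymptotic theory and minimax optimality. arXiv:2610.23757.
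\bibitem[Juditsky and Nemirovski(2009)]{JN09} Juditsky A, Nemirovski A (2009) Nonparametric estimation by convex programming. \emph{Annals of Statistics} 37.
\bibitem[Keehan et~al.(2025)]{KAW25} Keehan DST, Anderson EJ, Wiesemann W (2025) Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data. arXiv:2510.18566.
\bibitem[Lam(2019)]{L19} Lam H (2019) Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. \emph{Operations Research} 67.
\bibitem[Li and Wu(2026)]{LW26} Li JYM, Wu Q (2026) Harnessing heterogeneous data for conditional optimization via optimal transport. arXiv:2607.19761.
\bibitem[Lions and Peetre(1964)]{LP64} Lions JL, Peetre J (1964) Sur une classe d'espaces d'interpolation. \emph{Publications Math\'ematiques de l'IH\'ES} 19.
\bibitem[Marton(1986)]{M86} Marton K (1986) A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory} 32.
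\bibitem[Nguyen et~al.(2025)]{N25} Nguyen VA, Zhang F, Wang S, Blanchet J, Delage E, Ye Y (2025) Robustifying conditional portfolio decisions via optimal transport. \emph{Operations Research}; arXiv:2103.16451.
\bibitem[Peyre(2018)]{P18} Peyre R (2018) Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: Control, Optimisation and Calculus of Variations} 24.
\bibitem[Rychener et~al.(2024)]{R24} Rychener Y, Esteban-P\'erez A, Morales JM, Kuhn D (2024) Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582.
\bibitem[Sacks and Ylvisaker(1978)]{SY78} Sacks J, Ylvisaker D (1978) Linear estimation for approximately linear models. \emph{Annals of Statistics} 6.
\bibitem[Van~Parys et~al.(2021)]{VEK21} Van Parys BPG, Mohajerin Esfahani P, Kuhn D (2021) From data to decisions: Distributionally robust optimization is optimal. \emph{Management Science} 67.
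\bibitem[Wang et~al.(2021)]{WCW21} Wang T, Chen N, Wang C (2021) Distributionally robust prescriptive analytics with Wasserstein distance. Preprint.
\bibitem[Xie and Li(2025)]{XL25} Xie X, Li JYM (2025) Conditional risk minimization with side information: A tractable, universal optimal transport framework. arXiv:2509.23128.
\end{thebibliography}
\end{document}
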